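# Undecidability of the Jacobi condition for multiple integrals of vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper deals with quadratic functionals of vector functions which have rational coefficients and satisfy the strengthened Legendre condition. For single integrals with piecewise constant coefficients, an algorithm decides the Jacobi condition. We prove that no algorithm decides it for double integrals with constant coefficients over a fixed triangle, when each component is either zero or free on each side. The same holds for triple integrals with piecewise constant coefficients over a fixed polyhedral shell, with zero boundary values. The number of components is part of the input; on the triangle it can be fixed if $\pi$ is admitted in the lower order coefficients. Hence no verification method with mechanically checkable certificates confirms all the minima of these problems.

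**Keywords:** calculus of variations, Jacobi condition, multiple integrals, verification theorems, dual variational principle, undecidability

## 1. The verification of a minimum

Let $\Omega\subset\mathbb R^m$ be a bounded polyhedral Lipschitz domain and, for $t\in\Omega$, let $L(t,x,z)$ be a quadratic form in $(x,z)\in\mathbb R^N\times\mathbb R^{mN}$. We study *the accessory problem*, or *problem A*:

$$\text{minimize } J(x):=\int_\Omega L(t,x(t),\nabla x(t))\,dt$$

$$\text{subject to } x_j=0 \text{ on } \Gamma_j,\quad j=1,\dots,N.$$

Here $x\in H^1(\Omega;\mathbb R^N)$, and each $\Gamma_j$ is a union, possibly empty, of faces of $\Omega$. A function satisfying these conditions is called feasible. We always assume that the coefficients of $L$ are constant on each simplex of a finite triangulation of $\Omega$, and that the strengthened Legendre condition holds:

$$L(t,0,z)>0\quad\text{for } z\ne0. \tag{1}$$

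The problem is *rational* if all its vertices and coefficients are rational. It is then described by finitely many integers, and we ask whether its extremal $x=0$ is a minimum.

For single integrals, two methods of verification are relevant here. In the first (Clarke, Zeidan, 1986), the strengthened Jacobi condition yields a solution of a Riccati inequality. This gives a solution of the Hamilton-Jacobi inequality which is quadratic in the state. In the second (Nowakowski, 1992; Młynarska, 1997), the auxiliary function depends on the momentum. A dual Riccati inequality then gives a minimum relative to the arcs which lift to the dual space. For multiple integrals, the Riccati technique goes back to Clebsch (see Zelikin, 2016).

Each of these methods replaces a comparison with infinitely many functions by one object which can be checked. One would like to enlarge the stock of such objects until every minimum has its certificate. We show that for multiple integrals this is impossible, already for problem A. Our results are the following.

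- For rational problems with constant coefficients on a triangle, the Jacobi condition and its strengthened form are undecidable (Theorem 3.1).
- This persists for one fixed system whose lower order coefficients depend on a parameter $\omega=2\pi3^k$ (Theorem 3.2).
- For rational problems on a fixed shell in $\mathbb R^3$ with zero boundary values, the Jacobi condition is undecidable (Theorem 3.3).

The number $N$ in these results is large. We do not settle the scalar case, or double integrals with all components vanishing on the whole boundary.

The proofs use a primal and a dual variable together. The minimum of the primal problem alone would be a number over which we have no control. Adding the dual problem makes the minimum exactly zero, as in the hypercircle identity of Prager, Synge (1947). The following proposition is the form in which we use this device.

PROPOSITION 1.1 *Let $\mathcal A,\mathcal B$ be mutually orthogonal subspaces of a complex Hilbert space $Y$, and let $\Pi$ be an orthogonal projection in $Y$. Let $F:\Xi\to Y$ be a linear map on a vector space $\Xi$. Let $R\ge0$ be a Hermitian form on $\Xi$ whose null space is spanned by a vector $\xi^*\neq0$. Assume that $F\xi^*=a^*+b^*$ with $a^*\in\mathcal A$, $b^*\in\mathcal B$, and that for each $\xi\in\Xi$ there is $\gamma\in\mathbb C$ with*

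$$\|F(\xi-\gamma\xi^*)\|^2\le R(\xi). \tag{2}$$

*On $\mathcal A\times\mathcal B\times\Xi$ define*

$$J^\pm(a,b,\xi):=\|a\|^2+\|b\|^2-2\operatorname{Re}\langle a+b,F\xi\rangle+\|F\xi\|^2+R(\xi)\pm\tfrac12\|\Pi a\|^2. \tag{3}$$

*If $\Pi a^*=0$, then $J^+$ and $J^-$ are nonnegative and vanish at $(a^*,b^*,\xi^*)$. If $\Pi a^*\ne0$, then $J^+$ is positive definite and $J^-(a^*,b^*,\xi^*)<0$.*

**Proof.** By orthogonality, the first four terms of (3) add up to $A:=\|a+b-F\xi\|^2$. Both $A$ and $R$ vanish at $(a^*,b^*,\xi^*)$, so there $J^\pm=\pm\frac12\|\Pi a^*\|^2$. With $\gamma$ as in (2),

$$\|a-\gamma a^*\|\le\|(a-\gamma a^*)+(b-\gamma b^*)\|\le A^{1/2}+R(\xi)^{1/2}.$$

If $\Pi a^*=0$, this gives $\|\Pi a\|^2\le 2(A+R(\xi))$. Hence $J^+\ge J^-\ge0$.

Suppose now that $\Pi a^*\neq0$ and $J^+(a,b,\xi)=0$. Then $\xi=\gamma\xi^*$ for some $\gamma$, and $A=0$ gives $a=\gamma a^*$, $b=\gamma b^*$. Since $\Pi a=0$, we get $\gamma=0$. ■

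## 2. Decidability and the Jacobi condition

We first fix the meaning of the Jacobi condition for an arbitrary $m$.

DEFINITION 2.1 *Problem A satisfies the Jacobi condition if*

$$J(x)\ge0\quad\text{for all feasible } x, \tag{4}$$

*and the strengthened Jacobi condition if*

$$J(x)>0\quad\text{for all feasible } x\neq0. \tag{5}$$

For an interval $[a,b]$ with both endpoints fixed, (4) and (5) express the absence of points conjugate to $a$ in $(a,b)$ and in $(a,b]$, respectively. In general, by (1) and the Rellich theorem, the Euler operator of $J$ has a discrete spectrum. Its first eigenvalue is

$$\lambda_1(J)=\min\{J(x): x\text{ feasible},\ \|x\|_{L^2}=1\}.$$

Conditions (4) and (5) mean that $\lambda_1\ge0$ and $\lambda_1>0$. Since $J$ is homogeneous and smooth feasible functions are dense, (4) is also equivalent to $x=0$ being a weak local, a strong local, or a global minimum.

For single integrals the classical theory gives an algorithm. We record this for comparison.

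THEOREM 2.1 *For rational problems A with $m=1$, conditions (4) and (5) are decidable.*

**Proof.** By (1) we can compute positive rationals $\gamma,\gamma'$ with $L\ge\gamma|z|^2-\gamma'|x|^2$. Divide $\Omega$ at rational nodes into intervals on which $L$ has constant coefficients and whose lengths $h$ satisfy $\gamma'h^2<\gamma$. Then $J$ is coercive on the functions vanishing at all nodes. Each feasible function is the $J$-orthogonal sum of such a function and a broken extremal. So it suffices to examine $J$ on the finite-dimensional space of feasible broken extremals.

On each interval, the pair $(x,L_z)$ is propagated by $\exp(hM)$ with a rational matrix $M$, and the integral of $L$ is the increment of $\frac12\langle x,L_z\rangle$. Consider the matrix of $J$ in terms of the nodal values. Its entries, and hence its principal minors, are computable quotients of sums $\sum_j\beta_je^{\alpha_j}$ with algebraic $\alpha_j,\beta_j$.

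By the Lindemann-Weierstrass theorem (Baker, 1975, Theorem 1.4), such a sum with distinct exponents vanishes only if all $\beta_j$ vanish. Thus we can decide whether a minor is zero and, if it is not, find its sign by numerical approximation. ■

Let us recall the nearest negative results. For polynomials in finitely many variables, local minimality is decidable by Tarski's theorem, although it is NP-hard from degree four on (see Ahmadi, Zhang, 2022). Richardson (1968) proved undecidability for inequalities between elementary functions on the whole line. Denef, Lipshitz (1984) proved it for the existence of power series solutions of linear partial differential equations.

In spectral theory, Cubitt, Pérez-García, Wolf (2015) showed that the spectral gap of a lattice system in the limit of infinite volume is undecidable. Grabowski (2015) showed that the vanishing of an $\ell^2$-kernel over a certain infinite group is undecidable. We know of no earlier result of this kind for a regular elliptic problem on a bounded domain with finitely many rational coefficients.

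We shall use two-counter machines. Such a machine has a finite set $S$ of states, an initial state $s_0$, a halting state $s_*$, and two counters with nonnegative integer values. Each state $s\ne s_*$ carries one instruction.

- An *increment* adds 1 to a given counter and passes to a state $s'$.
- A *test* subtracts 1 from a given counter and passes to $s'$ if that counter is positive. Otherwise it passes to a state $s''$.

The machine *halts on input $k$* if, started in $s_0$ with counters $(k,0)$, it reaches $s_*$.

THEOREM 2.2 (Minsky, 1967, Chapter 14) *The set of machines which do not halt on input $0$ is not recursively enumerable. Moreover, there is a machine for which the set of inputs on which it halts is not recursive.*

Following Minsky and Conway (1972), we store the counters as exponents of primes. A *configuration* is a pair $c=(s,n)$, where $s\in S$ and $n$ is an odd integer of either sign. The counters are the exponents of 3 and 5 in $n$. Let $p\in\{3,5\}$ be the prime of the counter used in the state $s\ne s_*$. One step of the machine is

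$$\Phi(s,n):=\begin{cases}(s',pn)&\text{for an increment,}\\ (s',n/p)&\text{for a test with } p\mid n,\\ (s'',n)&\text{for a test with } p\nmid n.\end{cases} \tag{6}$$

For any $\mu$ prime to 30, the machine halts on input $k$ if and only if the orbit of $(s_0,3^k\mu)$ reaches the state $s_*$.

## 3. The main results

We shall treat the integer $n$ in (6) as a Fourier frequency. Gluing a cylinder to a circle by a $p$-fold covering multiplies frequencies by $p$, so a harmonic function on finitely many glued cylinders can carry a whole computation. Letting such a map act on the exponents of a series is familiar from Berg, Meinardus (1994). Laplacians on spaces glued from strips are studied by Bendikov, Saloff-Coste, Salvatori, Woess (2011).

From now on functions are complex-valued; a complex component counts as two real ones. Put $\mathbb T:=\mathbb R/\mathbb Z$ and $e(\theta):=\exp(2\pi i\theta)$. A *cylinder* is a copy of $\mathbb T\times[0,1]$ with coordinates $(\theta,y)$. Its two boundary circles are its *ends*. A hat denotes a Fourier coefficient in $\theta$. A function is *antiperiodic* if it changes sign under the half-turn $\theta\mapsto\theta+\frac12$, that is, if all its frequencies are odd.

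DEFINITION 3.1 *The complex of a machine consists of a circle $\mathbb T_s$ for each state $s$ and of the cylinders listed below. Each end is either grounded or attached to one of the circles by a map $\theta\mapsto d\theta+r$. Unless stated otherwise, $d=1$ and $r=0$.*

(a) *For an increment in the state $s$, there is one cylinder. Its lower end is attached to $\mathbb T_s$ with $d=p$, and its upper end to $\mathbb T_{s'}$.*

(b) *For a test in the state $s$, there is one cylinder with its lower end attached to $\mathbb T_s$ and its upper end to $\mathbb T_{s'}$ with $d=p$.*

(c) *For the same test, there are $2(p-1)$ more cylinders, with lower ends attached to $\mathbb T_s$ and upper ends to $\mathbb T_{s''}$. The upper ends have $r=0$ for $p-1$ of them, and $r=\frac12+\frac jp$, $j=1,\dots,p-1$, for the others.*

(d) *The input cylinder has its lower end grounded and its upper end attached to $\mathbb T_{s_0}$. The output cylinder has its lower end attached to $\mathbb T_{s_*}$ and its upper end grounded.*

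Every $d$ is odd, so the attaching maps commute with the half-turn. Every $r$ is a multiple of $1/30$.

Consider functions which are antiperiodic and of class $H^1$ on each cylinder. We write $u_\iota$ for the trace of $u$ on an end $\iota$, and put $\sigma_\iota=1$ for upper ends and $\sigma_\iota=-1$ for lower ends.

The *primal space* $\mathcal U$ consists of the functions $u$ which vanish on the grounded ends and for which there are functions $w_s$ on the circles such that

$$u_\iota(\theta)=w_s(d_\iota\theta+r_\iota)\quad\text{whenever } \iota \text{ is attached to }\mathbb T_s. \tag{7}$$

The *dual space* $\mathcal V$ consists of the functions $v$ such that, for every $s$ and almost every $\tau\in\mathbb T$,

$$P_sv(\tau):=\sum_{\iota\text{ attached to }\mathbb T_s}\ \sigma_\iota\sum_{\theta:\ d_\iota\theta+r_\iota=\tau}v_\iota(\theta)=0. \tag{8}$$

Put $\nabla^\perp v:=(v_y,-v_\theta)$. Norms and scalar products of vector fields are those of $L^2$ on the disjoint union of the cylinders.

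PROPOS​ITION 3.1 (i) *The spaces $\nabla\mathcal U$ and $\nabla^\perp\mathcal V$ are orthogonal. Every antiperiodic vector field $f\in L^2$ has a unique representation $f=\nabla u^*+\nabla^\perp v^*$ with $u^*\in\mathcal U$, $v^*\in\mathcal V$.*

(ii) *Let $k\ge0$, and let $\phi\in L^2(\mathbb T)$ be a nonzero function whose frequencies all have the form $3^k\mu$ with $\mu$ prime to $30$. Let $f=(0,\phi(\theta))$ on the input cylinder and $f=0$ on the others. Then $\nabla u^*$ vanishes on the output cylinder if and only if the machine does not halt on input $k$.*

**Proof.** (i) On one cylinder, Parseval's identity gives

$$\int(u_\theta\bar v_y-u_y\bar v_\theta)=\sum_l2\pi il\,\Big[\hat u(l,y)\overline{\hat v(l,y)}\Big]_{y=0}^{y=1}.$$

The series converges absolutely at each end, because the traces belong to $H^{1/2}$.

By (7), $\hat u_\iota(d_\iota n)=e(nr_\iota)\hat w_s(n)$, and $\hat u_\iota(l)=0$ if $d_\iota\nmid l$. By (8),

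$$\widehat{P_sv}(n)=\sum_\iota\sigma_\iota d_\iota\, e(-nr_\iota)\,\hat v_\iota(d_\iota n).$$

Summing over the cylinders, we obtain, for $u\in\mathcal U$ and any antiperiodic $v$ of class $H^1$,

$$\langle\nabla u,\nabla^\perp v\rangle=\sum_s\sum_{n\text{ odd}}2\pi in\,\hat w_s(n)\,\overline{\widehat{P_sv}(n)}. \tag{9}$$

This proves orthogonality.

Antiperiodic functions satisfy $\|\nabla u\|\ge2\pi\|u\|$. So the representation is unique, and $\nabla\mathcal U$ is closed. Let $\nabla u^*$ be the orthogonal projection of $f$ onto $\nabla\mathcal U$, and put $h:=f-\nabla u^*$.

Testing with $e(l\theta)\psi(y)$ on one cylinder, where $l$ is odd and $\psi\in C_c^\infty(0,1)$, gives $\partial_y\hat h_2=-2\pi il\,\hat h_1$. Hence the antiperiodic function $v^*$ defined by $\hat v^*:=-\hat h_2/(2\pi il)$ is of class $H^1$ and satisfies $\nabla^\perp v^*=h$.

Now take $u\in\mathcal U$ with $w_s=e(n\theta)$ on one circle and zero data on the other circles. Since $h\perp\nabla u$, formula (9) gives $\widehat{P_sv^*}(n)=0$ for every odd $n$. The even coefficients vanish by antiperiodicity. Thus $v^*\in\mathcal V$.

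(ii) The function $u^*$ minimizes $\|\nabla u\|^2-2\operatorname{Re}\langle\nabla u,f\rangle$ on $\mathcal U$. For a configuration $c=(s,n)$, write $w_c:=\hat w_s(n)$. The number

$$\langle\nabla u,f\rangle=\sum_nw_{(s_0,n)}\overline{\hat\phi(n)}$$

depends only on the traces of $u$. So $u^*$ is harmonic in each cylinder.

The harmonic function with end values $Ae(l\theta)$ and $Be(l\theta)$ has Dirichlet integral

$$\kappa\coth\kappa\,\big(|A|^2+|B|^2\big)-\frac{2\kappa}{\sinh\kappa}\operatorname{Re}(A\bar B),\qquad\kappa=2\pi|l|. \tag{10}$$

This is comparable with $|l|(|A|^2+|B|^2)$. Thus the possible traces are exactly the families with $\sum_c|n||w_c|^2<\infty$.

We collect the mixed terms of (10). A cylinder (a) couples $(s,n)$ with $(s',pn)$. A cylinder (b) couples $(s,n)$ with $(s',n/p)$ when $p\mid n$. The cylinders (c) together couple $(s,n)$ with $(s'',n)$, with the factor

$$\sum e(nr)=(p-1)-\sum_{j=1}^{p-1}e(nj/p)=\begin{cases}0&\text{if } p\mid n,\\ p&\text{if } p\nmid n.\end{cases}$$

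Here we used that $n$ is odd. The cylinders (d) give no mixed terms. Comparing with (6), we see that the traces of $u^*$ form the unique minimizer of

$$\sum_cD_c|w_c|^2-2\sum_{c=(s,n),\ s\ne s_*}\beta_c\operatorname{Re}\big(w_c\overline{w_{\Phi(c)}}\big)-2\operatorname{Re}\sum_nw_{(s_0,n)}\overline{\hat\phi(n)}, \tag{11}$$

where all $D_c$ and $\beta_c$ are positive.

Consider the undirected graph on configurations with edges $\{c,\Phi(c)\}$. It is locally finite, and (11) splits into a sum over its connected components. Call $(s_0,n)$ a *source* if $\hat\phi(n)\ne0$. On a component without a source, the minimizer is zero. The part of $n$ prime to 15, with its sign, is constant on each component. Hence a component contains at most one source.

Take a component with a source $c_0=(s_0,n)$. Multiplying its variables by a constant of modulus one, we may assume that $\hat\phi(n)>0$. Replacing each $w_c$ by $|w_c|$ does not increase (11). By uniqueness, the minimizer is nonnegative on this component.

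The Euler equation at $c$ states that $D_cw_c$ is a combination of the neighbouring values with positive coefficients, plus $\hat\phi(n)$ if $c=c_0$. So $w_c=0$ would force $c\ne c_0$ and the vanishing of all neighbouring values. By connectedness, $w_c>0$ throughout the component.

It follows that $w_{s_*}\ne0$ if and only if the component of some source contains a halting configuration. A configuration $c$ eventually halts if and only if $\Phi(c)$ does, so this property is constant on components (the argument of Post, 1947). Hence $w_{s_*}\ne0$ if and only if the machine halts on input $k$. On the output cylinder, $u^*$ is the harmonic function with end values $w_{s_*}$ and $0$, which gives the assertion. ■

We now transfer everything to the triangle $\Delta$ with vertices $z_0=(0,0)$, $z_1=(1,0)$, $z_2=(0,1)$. Let $\Sigma_\alpha$ be its side opposite to $z_\alpha$, with $\alpha$ read modulo 3. A function on a tiled space will be written as a vector function on one tile, as in transplantation arguments (Buser, Conway, Doyle, Semmler, 1994). The gluing conditions then become linear boundary conditions. We show that, in a suitable basis, they act on each component separately.

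PROPOSITION 3.2 *From the machine one can compute an integer $\nu$, a coordinate space $Y_0$ with a rational diagonal Hermitian norm, and injective rational matrices $G_1,G_2:\mathbb C^{2\nu}\to Y_0$, with the following properties.*

(i) *The spaces $\mathcal U$ and $\mathcal V$ are identified with subspaces of $H^1(\Delta;\mathbb C^\nu)$, each defined by the vanishing of specified components on specified sides. These conditions are computable. For each $j$ and each side, exactly one of $u_j,v_j$ is required to vanish.*

(ii) *Vector fields on the cylinders are identified isometrically with elements of $L^2(\Delta;Y_0)$. The fields $\nabla u$ and $\nabla^\perp v$ become $G_1\nabla u$ and $G_2\nabla v$, and pointwise*

$$\langle G_1\nabla u,G_2\nabla v\rangle=\sum_{j=1}^\nu(\partial_1u_j\,\partial_2\bar v_j-\partial_2u_j\,\partial_1\bar v_j). \tag{12}$$

(iii) *Restriction to the output cylinder becomes a coordinate projection $\Pi$ of $Y_0$. A field which is constant on each rectangle $(\frac j{30},\frac{j+1}{30})\times(0,1)$ becomes a constant vector.*

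**Proof.** Divide each circle $\mathbb T_s$ into 30 equal edges, and each cylinder into the 30 rectangles in (iii). Divide a horizontal side of a rectangle into $d$ equal edges, where $d$ belongs to the end containing it ($d=1$ for a grounded end). Each vertical side is one edge. Join the centre of each rectangle to the endpoints and midpoints of its edges.

We obtain a finite set $\mathcal T$ of triangles. Each has an endpoint, a midpoint and a centre as its vertices, to which we give the types 0, 1 and 2. The attaching maps and the half-turn preserve types and map sides affinely onto sides. Let $X$ be the cell complex obtained after attaching.

For $T\in\mathcal T$, take the affine map of $\Delta$ onto $T$ which sends $z_\alpha$ to the vertex of type $\alpha$. It is rational. Write its determinant as $\varepsilon_T\rho_T$, with $\varepsilon_T=\pm1$ and $\rho_T>0$. Put

$$Y_0:=(\mathbb C^2)^{\mathcal T},\qquad |f|^2:=\sum_T\rho_T|f_T|^2.$$

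Composition with these affine maps identifies vector fields isometrically with elements of $L^2(\Delta;Y_0)$, and (iii) is clear.

In the same way, an antiperiodic function becomes a function on $\Delta$ with values in the space $E$ of antiperiodic elements of $\mathbb C^{\mathcal T}$. A piecewise $H^1$ function on a cylinder is of class $H^1$ exactly when its traces match. Hence $\mathcal U$ becomes the space of functions in $H^1(\Delta;E)$ whose trace on $\Sigma_\alpha$ lies in a rational subspace $U_\alpha\subset E$. An element of $E$ belongs to $U_\alpha$ when it has the following two properties:

- it takes equal values on triangles whose $\alpha$-th sides coincide in $X$;
- it vanishes on triangles whose $\alpha$-th side is grounded.

We claim that

$$\psi_\alpha\in U_\alpha,\quad\psi_0+\psi_1+\psi_2=0\quad\Longrightarrow\quad\psi_\alpha\in(U_\alpha\cap U_{\alpha+1})+(U_\alpha\cap U_{\alpha+2}). \tag{13}$$

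To see this, orient the $\alpha$-th side of $T$ from type $\alpha+1$ to type $\alpha+2$ and assign it the number $\psi_\alpha(T)$. This defines a closed antiperiodic 1-cochain on $X$ which vanishes on the grounded ends.

The period of this cochain around a cylinder or a circle is unchanged by the half-turn, since the loop stays in its homology class. By antiperiodicity the period also changes sign, so it is zero. Thus the cochain has a unique antiperiodic primitive on each cylinder, on each end and on each circle. By uniqueness, these primitives agree under the attaching maps and vanish on the grounded ends.

Let $\eta_\alpha(T)$ be the value of the resulting primitive at the vertex of type $\alpha$ of $T$. Then $\eta_\alpha\in U_{\alpha+1}\cap U_{\alpha+2}$ and $\psi_\alpha=\eta_{\alpha+2}-\eta_{\alpha+1}$. This proves (13).

Put $I:=U_0\cap U_1\cap U_2$, and compute rational complements $M_\alpha,N_\alpha$ such that

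$$U_{\alpha+1}\cap U_{\alpha+2}=I\oplus M_\alpha,\qquad U_\alpha=I\oplus M_{\alpha+1}\oplus M_{\alpha+2}\oplus N_\alpha.$$

The sum of these seven spaces is direct. Indeed, (13) shows that the $N_\alpha$-terms of any linear relation among them vanish. The $M_\alpha$-term then lies in $U_\alpha$, hence in $I$, so it vanishes as well. Choosing bases of the seven spaces and completing them, we get a rational basis of $E$ in which every $U_\alpha$ is a coordinate subspace. We use this basis for $u$.

For $v$, consider the bilinear form $\sum_T\varepsilon_Tu_Tv_T$. It is invariant under the half-turn, so it is nondegenerate on $E$. An element $v\in E$ annihilates $U_\alpha$ exactly when

$$\sum\varepsilon_Tv_T=0$$

for each non-grounded $\alpha$-th side in $X$, the sum being over the triangles sharing that side.

For a side inside a cylinder, there are two such triangles, with opposite signs $\varepsilon_T$. The condition then says that the traces match. For a side on a circle $\mathbb T_s$, the signs $\varepsilon_T$ equal the signs $\sigma_\iota$ up to a common factor, because the attaching maps are increasing. The condition is then (8).

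So $\mathcal V$ is defined by the annihilators of the $U_\alpha$. Using the dual basis for $v$, we obtain (i).

The chain rule gives the injective rational matrices $G_1,G_2$. The left side of (12) equals

$$\sum_T\varepsilon_T(\partial_1u_T\,\partial_2\bar v_T-\partial_2u_T\,\partial_1\bar v_T),$$

which is the right side, since the two bases are real and dual to each other. ■

We can now prove the main theorem.

THEOREM 3.1 *There is an algorithm which assigns to each two-counter machine two rational problems A on $\Delta$ with constant coefficients, whose functionals $J^+$ and $J^-$ have the following property. If the machine does not halt on input $0$, then*

$$\lambda_1(J^-)=\lambda_1(J^+)=0.$$

*If it halts on input $0$, then*

$$\lambda_1(J^-)<0<\lambda_1(J^+).$$

*Consequently, neither (4) nor (5) is decidable for rational problems A on $\Delta$ with constant coefficients, $N$ being part of the input.*

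**Proof.** For $\frac j{30}\le\theta<\frac{j+1}{30}$, put

$$\phi(\theta):=\frac18\sum_\mu e(\mu j/30),$$

where $\mu$ runs over the eight residues prime to 30. The sum is a Ramanujan sum, hence an integer. Thus $\phi$ has rational values, $\phi\ne0$ and $|\phi|\le1$. The term with index $\mu$ is multiplied by $e(\mu/30)$ under the shift by $1/30$, so its frequencies are congruent to $\mu$ modulo 30. Hence Proposition 3.1(ii) applies with $k=0$.

By Proposition 3.2, the corresponding field becomes a constant rational vector $f\in Y_0$. Since $\Delta$ has area $\frac12$, we have $|f|^2\le2$. By the Poincaré inequality, there is an integer $K$, independent of the machine, such that

$$2\int_\Delta|\xi-\gamma|^2\le K\int_\Delta|\nabla\xi|^2, \tag{14}$$

where $\gamma$ is the mean of $\xi$.

Let the unknown be $x=(u,v,\xi)$. The components of $u$ and $v$ satisfy the boundary conditions of Proposition 3.2, and the scalar $\xi$ is free. Define

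$$\begin{aligned}L^\pm:={}&|G_1\nabla u|^2\pm\tfrac12|\Pi G_1\nabla u|^2+|G_2\nabla v|^2+K|\nabla\xi|^2\\&-2\operatorname{Re}\langle G_1\nabla u+G_2\nabla v,\ \xi f\rangle+|f|^2|\xi|^2.\end{aligned} \tag{15}$$

These forms have constant rational coefficients. They satisfy (1), because $G_1$ and $G_2$ are injective.

Their integrals are the functionals (3) for

$$\mathcal A=G_1\nabla\mathcal U,\quad\mathcal B=G_2\nabla\mathcal V,\quad\Xi=H^1(\Delta),\quad F\xi=\xi f,\quad R(\xi)=K\|\nabla\xi\|^2,\quad\xi^*=1.$$

The assumptions of Proposition 1.1 follow from Proposition 3.1(i) and (14). By Proposition 3.1(ii), $\Pi a^*=0$ if and only if the machine does not halt on input 0. Elements of $\mathcal U$ and $\mathcal V$ are determined by their gradients, so Proposition 1.1 gives the stated signs of $\lambda_1$. The last assertion follows from Theorem 2.2. ■

Note that $J^+$ always satisfies (4). Thus the difference between the necessary and the sufficient Jacobi condition is itself undecidable. Equivalently, no algorithm decides whether the homogeneous mixed boundary value problem for the Euler system of $J^+$ has only the zero solution.

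The next theorem shows that the growth of $N$ is not the cause of undecidability.

THEOREM 3.2 *There exist $N$, sets $\Gamma_1,\dots,\Gamma_N$ which are unions of sides of $\Delta$, and quadratic forms $L_0^\pm,L_1,L_2$ with constant rational coefficients, with the following properties. The forms $L_0^\pm$ satisfy (1), while $L_1$ and $L_2$ vanish for $x=0$. Let $J_k^\pm$ be the functionals with the Lagrangians*

$$L_0^\pm+\omega L_1+\omega^2L_2,\qquad\omega=2\pi3^k.$$

*Then neither $\{k: J_k^-\text{ satisfies }(4)\}$ nor $\{k: J_k^+\text{ satisfies }(5)\}$ is recursive.*

**Proof.** Take the fixed machine of Theorem 2.2. Cut its input cylinder along $\theta=0$ to obtain a unit square $Q$. Let $\Xi:=H^1(Q)$, let $F\xi$ be the field equal to $(0,\xi)$ on the input cylinder and to zero elsewhere, and put

$$R(\xi):=\int_Q\big(|\xi_\theta-i\omega\xi|^2+|\xi_y|^2\big),\qquad\xi^*:=e(3^k\theta).$$

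Write $\xi=\xi^*\zeta$ and let $\gamma$ be the mean of $\zeta$. Then

$$R(\xi)=\|\nabla\zeta\|^2\ge\pi^2\|\zeta-\gamma\|^2=\pi^2\|F(\xi-\gamma\xi^*)\|^2.$$

So $\xi^*$ spans the null space of $R$, and (2) holds.

Apply Proposition 3.1 with $\phi=\xi^*$, and then Proposition 1.1 with $\mathcal A,\mathcal B,\Pi$ as before. The resulting functional $J_k^-$ satisfies (4) if and only if the machine does not halt on input $k$. The functional $J_k^+$ satisfies (5) if and only if it halts.

It remains to transfer $\xi$ to $\Delta$, using the triangles of the input cylinder. Since $Q$ is simply connected, every closed 1-cochain on it has a primitive. So (13) holds for the three subspaces which express the matching of the traces of $\xi$. As before, they are coordinate subspaces in a rational basis.

Thus (3) becomes a problem A with constant coefficients. Only $R$ depends on $\omega$, and expanding it gives the stated form of the Lagrangians. ■

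With one more independent variable, we can fix all the boundary values, as in the basic problem of the calculus of variations.

THEOREM 3.3 *Let $\Omega=\{t\in\mathbb R^3: 1<|t_1|+|t_2|+|t_3|<3\}$. There is a fixed rational triangulation of $\Omega$ for which (4) is undecidable among the rational problems A with $x=0$ on all of $\partial\Omega$, $N$ being part of the input.*

**Proof.** We first remove the boundary of $\Delta$ by reflection. Take eight copies $\Delta_g$ of $\Delta$, indexed by $g=(g_0,g_1,g_2)\in\{\pm1\}^3$. Glue two copies by the identity along $\Sigma_\alpha$ when their indices differ only in the place $\alpha$. The result is the surface $\Theta$ of an octahedron. It is oriented by giving $\Delta_g$ the sign $g_0g_1g_2$. Increase $K$ so that (14) also holds on $\Theta$.

Given a machine, let $\chi_j(g)$ be the product of the $g_\alpha$ over the sides on which $u_j$ is required to vanish. Define $\chi_j'(g)$ in the same way for $v_j$. By Proposition 3.2(i), $\chi_j(g)\chi'_j(g)=g_0g_1g_2$.

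For arbitrary $u,v,\xi$ of class $H^1$ on $\Theta$, define functions on $\Delta$ by

$$u_j^g:=\chi_j(g)\,u_j|_{\Delta_g},\qquad v_j^g:=\chi'_j(g)\,v_j|_{\Delta_g},\qquad\xi^g:=\xi|_{\Delta_g}.$$

Let $\tilde J(u,v,\xi)$ be the sum over $g$ of the integrals of the form $L^-$ from (15), evaluated on $(u^g,v^g,\xi^g)$. By (12) and Stokes' theorem,

$$\sum_g\int_\Delta\langle G_1\nabla u^g,G_2\nabla v^g\rangle=\sum_j\int_\Theta du_j\wedge d\bar v_j=0.$$

The functions $u^*,v^*$ from the proof of Theorem 3.1 extend to $\Theta$ so that $u^{*g}=u^*$ and $v^{*g}=v^*$ for all $g$. The extensions are of class $H^1$, since a component changes sign only across a side on which it vanishes.

Hence Proposition 1.1 applies in $L^2(\Delta;Y_0)^8$, with

$$a=(G_1\nabla u^g)_g,\quad b=(G_2\nabla v^g)_g,\quad F\xi=(\xi^gf)_g,\quad R(\xi)=K\sum_g\|\nabla\xi^g\|^2.$$

It shows that $\tilde J\ge0$ if and only if the machine does not halt on input 0.

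Next, for a vector function $z$ on $[0,2]$ which vanishes at both endpoints, put

$$q(z):=\int_0^2|z'|^2-4\operatorname{Re}\int_0^1\langle z,z'\rangle=\int_0^2|z'|^2-2|z(1)|^2.$$

The Cauchy-Schwarz inequality gives $q\ge0$. Equality holds for constant vectors multiplied by $\ell(\tau):=\min\{\tau,2-\tau\}$.

For $x=(u,v,\xi)$ on $\Theta\times[0,2]$ with zero boundary values, define

$$J(x):=\int_0^2\tilde J(x(\cdot,\tau))\,d\tau+\int_\Theta q(x(\vartheta,\cdot))\,d\vartheta.$$

If $\tilde J\ge0$, then $J\ge0$. If $\tilde J(x_0)<0$, then $J(\ell x_0)=\tilde J(x_0)\int_0^2\ell^2<0$. The Lagrangian of $J$ satisfies (1). It has constant rational coefficients on each of the prisms $\Delta_g\times[0,1]$ and $\Delta_g\times[1,2]$.

Finally, divide each prism into three tetrahedra in the standard way, using the order $z_0,z_1,z_2$ of the vertices. For $\tau=0,1,2$, send the vertex $(z_\alpha,\tau)$ over $\Delta_g$ to $g_\alpha(1+\tau)$ times the $(\alpha+1)$-st unit vector of $\mathbb R^3$. Extend this map affinely on the tetrahedra.

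Each prism goes onto a truncated tetrahedron, and we obtain a piecewise affine homeomorphism of $\Theta\times[0,2]$ onto $\bar\Omega$. It is rational and independent of the machine. It transforms $J$ into a rational problem A with zero boundary values. This problem satisfies (4) if and only if the machine does not halt on input 0, and Theorem 2.2 completes the proof. ■

We return to the question of Section 1. By a *verification method* we mean an algorithm which receives a rational problem A together with a finite certificate, and accepts only if the problem satisfies (4). Any valid sufficient condition of Riccati or Hamilton-Jacobi type, primal or dual, is such a method when it consists of polynomial relations for polynomial auxiliary functions with algebraic coefficients. Such relations can be checked by Tarski's algorithm.

COROLLARY 3.1 *In each of the classes of Theorems 3.1 and 3.3, every verification method misses infinitely many problems for which $x=0$ is a minimum. If the set theory ZFC is consistent, then each class contains a problem for which $x=0$ is a minimum but this cannot be proved in ZFC.*

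**Proof.** The problems which have an accepted certificate form a recursively enumerable set. Suppose that this set omitted only finitely many problems of the class which satisfy (4). Then our reductions would enumerate the machines that do not halt on input 0, contrary to Theorem 2.2.

For the second assertion, apply the construction to a machine which searches for a contradiction in ZFC. The proofs above can be carried out in ZFC. Hence a proof of (4) for the resulting problem would prove the consistency of ZFC within ZFC, which Gödel's second incompleteness theorem excludes. ■
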